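# On Teaching Monotone Formulae Against Smaller Rivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many labeled examples are needed to distinguish a monotone function of $n$ variables from every monotone formula that is at least $n^\gamma$ times smaller than the function's own smallest monotone formula. For targets of monotone formula size at most $n^9$ and each fixed $0\le\gamma<2$, the worst-case answer is $2^{n^{1-\gamma/2+o(1)}}$. At $\gamma=2$ it is polynomial. The lower bound comes from an explicit total function whose monotone formula size exceeds its probabilistic monotone formula size by a factor $n^{2-o(1)}$.

**Keywords:** computational learning theory, teaching dimension, monotone formulae, amplification

## 1 Introduction

In the model of Goldman and Kearns [9], a teacher must present labeled examples that eliminate every concept in a class except the target. Servedio [18] showed that this can take $\Omega(2^n/\sqrt n)$ examples for polynomial-size monotone formulae. His target is the majority function, and each rival is obtained by adding one term to Valiant's formula for majority [20].

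That argument needs a size bound with room for the extra term, and such room can be the whole source of the difficulty. A monotone DNF with $m$ terms is easy to teach among monotone DNF with at most $m$ terms [9], yet it can need exponentially many examples once one more term is allowed [2]. Balbach [4] has accordingly studied teaching when only rivals no more complex than the target must be eliminated. The recent lower bounds of Back de Luca and Fountoulakis [3] for circuits and transformers again let rivals be slightly larger than the target.

In this paper we determine how far Servedio's lower bound extends in the opposite direction. We give the teacher *slack* $\rho\ge1$: she need only eliminate monotone formulae at least $\rho$ times smaller than the smallest monotone formula for the target. In Section 2 we show that

- There is an explicit target of polynomial monotone formula size that requires $2^{n^{1-\gamma/2-o(1)}}$ examples at slack $n^\gamma$, for every fixed $0\le\gamma<2$;
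- The exponent $1-\gamma/2$ is optimal for polynomial-size targets, and polynomially many examples suffice for them at slack $(n/\log n)^2$;
- For a suitable polynomially bounded $s$, the same exponent governs deterministic exact learning of size-$s$ monotone formulae from membership and equivalence queries, when hypotheses are monotone formulae of size at most $n^\gamma s$.

Samples that refute all small hypotheses are the anti-checkers of Lipton and Young [14] and the certificates of Hellerstein et al. [10]. Hellerstein and Raghavan [11] proved lower bounds of this kind for DNF. For circuits, slack of order $n$ already gives samples of polynomial size [6, 14]. Our upper bounds adapt those arguments. The new part is the lower bound, which shows that monotone formulae need nearly quadratic slack.

The lower bound rests on a formula size bound proved in Section 3. Amplification in the style of Moore and Shannon [15] and Valiant [20] removes the randomness from a probabilistic monotone formula at the cost of a factor $O(n^2)$ in size. This cost is known to be necessary for read-once amplifiers [5, 15]. We exhibit a total function for which every monotone formula, however constructed, pays a factor $n^{2-o(1)}$.

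### 1.1 Definitions

A *monotone formula* is a binary tree with $\wedge$ and $\vee$ at the internal nodes and variables or constants at the leaves. Its *size* is the number of leaves. We write $L(f)$ for the least size of a monotone formula computing $f$, and $C_s$ for the class of functions $g:\{0,1\}^n\to\{0,1\}$ with $L(g)\le s$. Logarithms are base 2, and $o(1)$ terms may have either sign.

A *teaching sequence* for $f$ in a class $C$ is a sequence of examples labeled by $f$ with which no other member of $C$ agrees. For monotone $f$ and $\rho\ge1$, let $T_\rho(f)$ be the least length of a teaching sequence for $f$ in
$$C_{L(f)/\rho}\cup\{f\}.$$
Thus $T_1(f)$ is the cost of teaching $f$ in the smallest size class that contains it, and $T_\rho(f)$ is nonincreasing in $\rho$.

We use one outside theorem. Valiant [20] proved that majority on $N$ variables has monotone formulae of size $O(N^{5.3})$. Padding with constants gives the same bound for each function "at least $j$ of the $N$ variables are 1."

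## 2 Long Teaching Sequences Against Smaller Formulae

### 2.1 A hard-to-teach function

Let $n$ be large, let $k=\lceil\sqrt{\log n}\,\rceil$ and $q=2^{6k}$, and let $N$ be the largest power of two with $4kqN\le n$. Then
$$n^6\le q^k\le n^{6+o(1)},\qquad N=n/2^{O(\sqrt{\log n})}.$$
Let $V$ be the disjoint union of $k$ parts $V_1,\dots,V_k$, each with $q$ vertices. A *transversal* is a set containing exactly one vertex from each part.

Each pair $u,v$ of vertices in different parts has an *edge variable* $e_{uv}$. Each vertex $v$ has two blocks $x_v$ and $y_v$ of $N$ *block variables* each. This uses at most $n$ variables, and the others are ignored. A block is *high* if it has at least $7N/8$ ones and *low* if it has at most $N/8$ ones. Define
$$P=\bigwedge_{v\in V}\big([x_v\text{ is high}]\vee[y_v\text{ is high}]\big),\qquad
Q=\bigvee_{v\in V}\big([x_v\text{ is not low}]\wedge[y_v\text{ is not low}]\big).$$
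Both are monotone, and by Valiant's theorem both have formulae of size $O(kqN^{5.3})=O(n^{5.3})$. Our target is
$$f_n=P\wedge\Bigg(Q\vee\bigvee_{\text{transversals }a}\Big(\bigwedge_{v\in a}[x_v\text{ is high}]\wedge\bigwedge_{\{u,v\}\subseteq a}e_{uv}\Big)\Bigg).$$
We call the disjunction over transversals the *clique test*. It matters only when $P=1$ and $Q=0$. In that case every block is either high or low, so sampling can tell which.

**Lemma 1** *For every integer $t\ge1$ there is a distribution on monotone formulae of size $O(k^3t^2q^k)$ such that, on each input, a random formula disagrees with $f_n$ with probability at most $2^{-t}$.*

**Proof:** A level-0 estimator for a block is a uniformly random variable of that block. A level-$(j+1)$ estimator is $(E_1\wedge E_2)\vee(E_3\wedge E_4)$, where the $E_i$ are independent level-$j$ estimators. Let $\delta_j$ be the largest probability that a level-$j$ estimator rejects a high block or accepts a low one. Then $\delta_0\le1/8$ and $\delta_{j+1}\le4\delta_j^2$, so $\delta_j\le 2^{-2^j}/4$.

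Take the least $j$ with $2^j\ge t+\log(kq)$. The estimator has size $4^j=O(k^2t^2)$. Draw one estimator for each $x_v$ and substitute it for $[x_v\text{ is high}]$ in the clique test, leaving $P$ and $Q$ unchanged. The result is correct if $P=0$ or $Q=1$. Otherwise it is correct unless one of the $kq$ estimators errs, which has probability at most $2^{-t}$. Its size is $O(n^{5.3})+O(k^3t^2q^k)$, and $q^k\ge n^6$. ■

### 2.2 The lower bound

In Section 3 we prove that
$$L(f_n)\ge n^2q^k/2^{O(\sqrt{\log n\log\log n})}.\tag{1}$$
Taking $t=n+1$ in Lemma 1, some formula is correct on all inputs. Together with (1), this gives $L(f_n)=n^{8+o(1)}$.

By (1), there is a $\Delta=2^{O(\sqrt{\log n\log\log n})}$ such that, for every $t$, the formulae in Lemma 1 have size less than $(\Delta t/2n)^2L(f_n)$. Given $1\le\rho\le(n/\Delta)^2$, put
$$t=\left\lceil \frac{n}{\Delta\sqrt\rho}\right\rceil\le\frac{2n}{\Delta\sqrt\rho}.$$
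The formulae then have size less than $L(f_n)/\rho$, so none of them computes $f_n$. By a union bound, any set of fewer than $2^t$ examples of $f_n$ is consistent with one of them. We have proved

**Theorem 2** *The functions $f_n$ have $L(f_n)=n^{8+o(1)}$. There is a $\Delta=2^{O(\sqrt{\log n\log\log n})}$ such that, for all large $n$ and all $1\le\rho\le(n/\Delta)^2$,*
$$T_\rho(f_n)\ge2^{\,n/(\Delta\sqrt\rho)}.$$

### 2.3 The upper bound

The matching upper bound combines amplification with the halving arguments of [6, 10].

**Lemma 3** *Let $m\ge1$ be an integer and let $\epsilon=2^{-n/m}/m$. Let $G\subseteq C_s$ be nonempty, and let $g$ be a Boolean function. Suppose that on each input less than an $\epsilon$ fraction of $G$ disagrees with $g$. Then $g$ has a monotone formula of size at most $m^2s$.*

**Proof:** Take the OR of $m$ ANDs, each of $m$ members of $G$, with all members drawn independently and uniformly. The error probability is less than $(m\epsilon)^m=2^{-n}$ on a positive input of $g$. It is less than $m\epsilon^m\le2^{-n}$ on a negative input. Hence some choice is correct everywhere. ■

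**Theorem 4** *For every monotone $f$ on $n\ge2$ variables and every $\rho\ge1$,*
$$T_\rho(f)\le2^{2n/\sqrt\rho}\cdot O(L(f)\log n).$$

**Proof:** For $\rho=1$, use all $2^n$ examples. Otherwise let $s=L(f)/\rho$, which we may assume is at least 1. Let $m$ be the largest integer with $m^2<\rho$, so that $m\ge\sqrt\rho/2$, and let $\epsilon=2^{-n/m}/m$.

Since $m^2s<L(f)$, Lemma 3 shows that for every nonempty $G\subseteq C_s$ some example of $f$ eliminates at least an $\epsilon$ fraction of $G$. Choosing such examples repeatedly eliminates all of $C_s$ within $\epsilon^{-1}\ln|C_s|+1$ steps. Counting labeled trees gives $|C_s|\le(8(n+2))^s$. Since $ms\le L(f)$, the bound follows. ■

### 2.4 Discussion

By Theorems 2 and 4, for each fixed $0\le\gamma<2$,
$$\max\{T_{n^\gamma}(f):L(f)\le n^9\}=2^{n^{1-\gamma/2+o(1)}}.$$
At slack $(n/\log n)^2$ the corresponding maximum is polynomial. For $\gamma=0$ our count of examples is smaller than the $\Omega(2^n/\sqrt n)$ of [18], but all our rivals are strictly smaller than the target.

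Servedio [18] points out that his hard subclass can be learned with one equivalence query. Our rivals also withstand equivalence queries, provided the hypotheses are not too large.

**Theorem 5** *Fix $0\le\gamma<2$. Consider deterministic algorithms that exactly learn $C_s$ from membership and equivalence queries, where all hypotheses, including the output, are monotone formulae of size at most $n^\gamma s$. For every polynomially bounded $s$, some such algorithm makes $2^{O(n^{1-\gamma/2})}$ queries. For some $s=n^{8-\gamma+o(1)}$, every such algorithm makes at least $2^{n^{1-\gamma/2-o(1)}}$ queries in the worst case.*

**Proof:** Put $\rho=n^\gamma$. For the upper bound, let $m=\lfloor\sqrt\rho\rfloor$ and $\epsilon=2^{-n/m}/m\le1/2$. Let $G$ be the set of concepts consistent with the answers so far. If some input receives each label from at least an $\epsilon$ fraction of $G$, ask a membership query there. Otherwise Lemma 3 shows that the majority vote of $G$ is a permitted hypothesis, and we ask it as an equivalence query. Each query either finishes the task or removes at least an $\epsilon$ fraction of $G$. Hence $\epsilon^{-1}\ln|C_s|+1$ queries suffice.

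For the lower bound, let $s=\lceil L(f_n)/\rho\rceil-1$ and take $t$ as in Section 2.2. The formulae of Lemma 1 lie in $C_s$, and no permitted hypothesis computes $f_n$. Answer every query according to $f_n$. As long as fewer than $2^t$ examples have been revealed, some member of $C_s$ is consistent with all the answers.

Suppose the algorithm stops after fewer than $2^t-1$ queries. Add an example on which its output differs from $f_n$. Some member of $C_s$ is still consistent, and the algorithm fails on that target. ■

## 3 The Monotone Formula Size of the Target

We now prove (1). The clique test has $q^k$ terms, and telling a high block from a low one takes $\Omega(N^2)$ leaves. We must show that these costs multiply. Monotone composition theorems are known for inner functions obtained by lifting [8], but here we need the exact exponent of $N$, so we argue directly.

The difficulty is that an edge variable costs only one leaf, so a formula might share its expensive work on the blocks among many edge leaves. We define a complexity measure and show that a subformula that is small compared with its tolerance of changes in the blocks contributes little to it.

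Throughout this section the ignored variables are set to 0, and $K=N/8$. Note that $K$ is a power of two.

### 3.1 Width and length

Let $g$ be monotone and let $\xi$ be an input. The *width* $w_g(\xi)$ is the least number of block variables of $\xi$ that must be changed from 1 to 0 to make $g$ zero. The *length* $\ell_g(\xi)$ is the least number that must be changed from 0 to 1 to make $g$ one. Edge variables may not be changed, and either quantity may be $0$ or $\infty$. Monotonicity gives
$$w_{g\vee g'}\le w_g+w_{g'},\qquad \ell_{g\vee g'}=\min(\ell_g,\ell_{g'}),\tag{2}$$
and the same relations hold for $\wedge$ with $w$ and $\ell$ exchanged. The next lemma is a form of the length–width inequality of Moore and Shannon [15].

**Lemma 6** *Suppose every edge variable that is 1 in $\xi$ is also 1 in $\xi'$. If $w_g(\xi)\ge\omega$ and $\ell_g(\xi')\ge\lambda$ for positive integers $\omega,\lambda$, then $L(g)\ge\omega\lambda$.*

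**Proof:** By (2), the quantity $\min(w_g(\xi),\omega)\cdot\min(\ell_g(\xi'),\lambda)$ is subadditive in $g$ under $\vee$ and $\wedge$. It is at most 1 for a block variable and is 0 for a constant. By the hypothesis on $\xi,\xi'$, it is also 0 for an edge variable. Hence it is at most $L(g)$. ■

As in [1, 16], our test inputs come from cliques and colorings. A *coloring* is a map $c:V\to\{1,\dots,k-1\}$. A set $z\subseteq V$ determines a setting of the blocks:
$$(x_v,y_v)=(1^N,0^N)\text{ for }v\in z,\qquad (x_v,y_v)=(0^N,1^N)\text{ for }v\notin z.$$
We complete this setting in two ways.

- For a transversal $a\subseteq z$, the input $\mathrm{pos}(z,a)$ has $e_{uv}=1$ exactly when $u,v\in a$.
- For a coloring $c$, the input $\mathrm{neg}(z,c)$ has $e_{uv}=0$ exactly when $u,v\in z$ and $c(u)=c(v)$.

Changing at most $K$ block variables leaves every full block high and every empty block low. Also, every transversal contains two vertices of the same color. Therefore
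$$w_{f_n}(\mathrm{pos}(z,a))\ge K,\qquad \ell_{f_n}(\mathrm{neg}(z,c))\ge K.\tag{3}$$
All edge variables are 1 in $\mathrm{neg}(\emptyset,c)$, so Lemma 6 already gives $L(f_n)\ge K^2$.

### 3.2 A measure on cliques and colorings

We use signed weights, as in the partition bound of Jain and Klauck [13]. The weights come from the usual locally consistent distributions for the pigeonhole principle (see [7]). The orthogonality argument is in the spirit of the pattern matrix method [19].

Put $r=k-1$. For a proper subset $S$ of $[k]=\{1,\dots,k\}$, define $D_S:[r]^k\to\mathbb R$ by
$$D_S(b)=\frac{r^{|S|}}{r(r-1)\cdots(r-|S|+1)}$$
if the entries $b_i$ with $i\in S$ are distinct, and $D_S(b)=0$ otherwise. Then $0\le D_S\le r^r/r!\le3^k$. Averaging $D_S$ over a coordinate $j$ gives $D_{S\setminus\{j\}}$. Let
$$D=\sum_{S\subsetneq[k]}(-1)^{k-1-|S|}D_S.$$
When we average over coordinate $j$, the terms for $S$ and $S\cup\{j\}$ cancel in pairs, leaving only $S=[k]\setminus\{j\}$. Thus
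$$\mathbf E_{b_j}D=D_{[k]\setminus\{j\}},\qquad \mathbf E\,D=1,\qquad |D|\le6^k.\tag{4}$$

Write $c(a)\in[r]^k$ for the list of colors of a transversal $a$. For nonnegative real functions $\alpha$ on transversals and $\beta$ on colorings, define
$$\|\alpha,\beta\|=\max_{0\le\alpha'\le\alpha,\ 0\le\beta'\le\beta}\ \sum_a\alpha'(a)\,\mathbf E_c\big[\beta'(c)\,(2D(c(a))-1)\big],$$
where $c$ is uniform. This quantity is nonnegative. In each argument it is monotone, positively homogeneous and subadditive. Subadditivity holds because any function between $0$ and $\alpha_1+\alpha_2$ splits as $\alpha_1'+\alpha_2'$ with $0\le\alpha_i'\le\alpha_i$.

**Lemma 7** *Let $u,v$ lie in different parts. Let $\alpha$ be the indicator of the transversals containing $u$ and $v$, and let $\beta$ be the indicator of the colorings with $c(u)=c(v)$. Then $\|\alpha,\beta\|\le36^k$.*

**Proof:** For each transversal $a$ containing $u$ and $v$, put $\phi_a(c)=\beta(c)D(c(a))$. We claim these functions are pairwise orthogonal. Given $a\ne a'$, average over the color of a vertex in $a\setminus a'$. Neither $\phi_{a'}$ nor $\beta$ depends on that color. By (4), the average of $D(c(a))$ vanishes whenever $c(u)=c(v)$. This proves the claim.

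Now take $0\le\alpha'\le\alpha$ and $0\le\beta'\le\beta$, and let $p=\mathbf E\beta'$. We may assume $p>0$. Put $\theta_a=\mathbf E[\beta'\phi_a]$. Since $|\phi_a|\le6^k$, Bessel's inequality gives
$$\sum_a\theta_a^2\le36^k\,\mathbf E[\beta'^2]\le36^kp.$$
Using $2\theta-p\le\theta^2/p$, the expression being maximized is
$$\sum_a\alpha'(a)(2\theta_a-p)\le\sum_a\theta_a^2/p\le36^k.\qquad ■$$

For monotone $g$ and $z\subseteq V$, put $\ell_g^z(c)=\ell_g(\mathrm{neg}(z,c))$. Put $w_g^z(a)=w_g(\mathrm{pos}(z,a))$ if $a\subseteq z$, and $w_g^z(a)=0$ otherwise. For positive integers $\omega,\lambda$, our measure is
$$\mu_{\omega,\lambda}(g)=\mathbf E_z\,\big\|\min(w_g^z,\omega),\ \min(\ell_g^z,\lambda)\big\|,$$
where $z$ is a uniformly random subset of $V$. By (2) and the properties of $\|\cdot,\cdot\|$, this measure is subadditive under both $\vee$ and $\wedge$. The expected number of transversals inside $z$ is $(q/2)^k$, so (3) and $\mathbf E\,D=1$ give
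$$\mu_{K,K}(f_n)\ge K^2(q/2)^k.\tag{5}$$

Set $R=k^2\,72^k$. By Lemma 7, an edge variable has $\mu_{1,1}\le R$. A block variable or a constant has $\mu_{1,1}=0$, because for each fixed $z$ one of the two arguments vanishes identically. Since $\min(w,\omega)\le\omega\min(w,1)$, and likewise for $\ell$, we obtain
$$\mu_{\omega,\lambda}(g)\le\omega\lambda\,\mu_{1,1}(g)\le\omega\lambda R\,L(g).\tag{6}$$
We need to remove the factor $\omega\lambda$ from (6). The next lemma is the main tool. Its counting step is modeled on Razborov's encoding proof of the switching lemma [17].

**Lemma 8** *If $L(g)<\omega\lambda$, then $\mathbf E_z\,\big\|\mathbf 1[w_g^z\ge\omega],\ \mathbf 1[\ell_g^z\ge\lambda]\big\|\le R$.*

**Proof:** Let $F$ be the family of transversals $a$ such that $w_g^{z'}(a)\ge\omega$ for at least one $z'$. This family does not depend on $z$. Let $M_z$ consist of the inclusion-minimal sets in $\{a\cap z:a\in F\}$.

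Suppose $\ell_g^z(c)\ge\lambda$, and let $a\in F$ with witness $z'$. Since $L(g)<\omega\lambda$, Lemma 6 shows that some edge variable is 1 in $\mathrm{pos}(z',a)$ and 0 in $\mathrm{neg}(z,c)$. Hence $a\cap z$ contains two vertices of the same color under $c$. In particular, so does every member of $M_z$.

Every $a$ with $w_g^z(a)\ge\omega$ contains a member $A$ of $M_z$. Apply subadditivity first over the choice of $A$, and then over the pairs of vertices in $A$. Lemma 7 gives
$$\big\|\mathbf 1[w_g^z\ge\omega],\ \mathbf 1[\ell_g^z\ge\lambda]\big\|\le|M_z|\,k^2\,36^k.$$

It remains to show that $\mathbf E_z|M_z|\le2^k$. Fix an ordering of $F$. Map each pair $(z,A)$ with $A\in M_z$ to the set $z\setminus A$. Some member of $F$ is disjoint from this set. Let $a^*$ be the first such member, which is determined by $z\setminus A$ alone. Then $a^*\cap z\subseteq A$, and minimality of $A$ forces $a^*\cap z=A$. So $A$ is one of the $2^k$ subsets of $a^*$, and $A$ together with $z\setminus A$ determines $z$. The map is therefore at most $2^k$-to-one, and $\sum_z|M_z|\le2^k2^{|V|}$. ■

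### 3.3 Induction over scales

To apply Lemma 8 we cut a formula into small pieces. Decompositions of this kind are standard (see [12]), and we include a proof of the monotone version.

**Lemma 9** *Let $\sigma$ be an integer with $1\le\sigma<L(g)$. Then $g=\Phi(g_1,\dots,g_m)$, where $m\le10L(g)/\sigma$, each $L(g_i)\le\sigma$, and $\Phi$ is a monotone formula using each of its $m$ inputs once.*

**Proof:** Take a formula for $g$ of size $s=L(g)$. Call a node *big* if it has more than $\sigma$ leaves below it, and *small* otherwise. There are at most $s/\sigma$ big nodes with two small children. Their children supply at most $2s/\sigma$ pieces. There are fewer than $s/\sigma$ nodes with two big children. The remaining big nodes each have one small child, and they form at most $2s/\sigma$ maximal paths.

Cut each path greedily into segments whose small children have total size at most $\sigma$. Any two consecutive segments have total size more than $\sigma$, so there are at most $4s/\sigma$ segments in all. A segment computes a monotone function $H[y]$ of the value $y$ entering from the big node below it. We have
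$$H[y]=H[0]\vee(H[1]\wedge y).$$
After the substituted constant is absorbed, $H[0]$ and $H[1]$ each have size at most $\sigma$. The segments thus supply at most $8s/\sigma$ further pieces. ■

Let $\Gamma=\{1,2,4,\dots,K\}$ and $h=|\Gamma|$, and let $B\ge2$ be a power of two.

**Lemma 10** *Let $j\ge1$ be an integer, let $g$ be monotone, and let $\omega,\lambda\in\Gamma$ satisfy $\omega\lambda\le\min(L(g),B^j)$. Then*
$$\mu_{\omega,\lambda}(g)\le RB\,(50h^2)^{j-1}L(g).$$

**Proof:** We use induction on $j$. If $\omega\lambda\le B$, the claim follows from (6), and this covers $j=1$. Otherwise put $\sigma=\omega\lambda/B$. This is an integer with $\sigma\le B^{j-1}$ and $\sigma<L(g)$, so Lemma 9 applies.

Every nonnegative integer $w$, and also $w=\infty$, satisfies
$$\min(w,\omega)\le\sum_{\omega'\in\Gamma,\ \omega'\le\omega}\omega'\,\mathbf 1[w\ge\omega'].$$
Using this in both arguments, each piece $g_i$ satisfies
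$$\mu_{\omega,\lambda}(g_i)\le\sum_{\substack{\omega',\lambda'\in\Gamma\\ \omega'\le\omega,\ \lambda'\le\lambda}}\omega'\lambda'\ \mathbf E_z\big\|\mathbf 1[w_{g_i}^z\ge\omega'],\ \mathbf 1[\ell_{g_i}^z\ge\lambda']\big\|.$$

By Lemma 8, a term with $\omega'\lambda'>L(g_i)$ is at most $\omega'\lambda'R$. These terms sum to at most $4\omega\lambda R=4RB\sigma$.

Each other term has $\omega'\lambda'\le L(g_i)\le\sigma\le B^{j-1}$. Such a term is at most $\mu_{\omega',\lambda'}(g_i)$, because $\omega'\mathbf 1[w\ge\omega']\le\min(w,\omega')$ and likewise for $\ell$. By induction it is at most $RB(50h^2)^{j-2}\sigma$. There are at most $h^2$ such terms.

Hence $\mu_{\omega,\lambda}(g_i)\le5h^2RB(50h^2)^{j-2}\sigma$. The measure is subadditive and $\Phi$ uses each piece once, so summing over the at most $10L(g)/\sigma$ pieces proves the claim. ■

We can now establish (1).

**Theorem 11** *$L(f_n)\ge n^2q^k/2^{O(\sqrt{\log n\log\log n})}$.*

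**Proof:** Take $\log B=\lceil\sqrt{\log n\log\log n}\,\rceil$ and $j=\lceil2\log K/\log B\rceil$. Since $L(f_n)\ge K^2$, Lemma 10 applies to $f_n$ with $\omega=\lambda=K$. Together with (5), it gives
$$K^2(q/2)^k\le RB\,(50h^2)^{j-1}L(f_n).$$
Each of $2^k$, $R$ and $n/K$ is $2^{O(\sqrt{\log n})}$. Since $h\le\log n$, both $B$ and $(50h^2)^{j-1}$ are $2^{O(\sqrt{\log n\log\log n})}$. ■

Lemma 1 and Theorem 11 show that $f_n$ has probabilistic monotone formulae of size $n^{6+o(1)}$ with error at most $1/4$, while $L(f_n)=n^{8+o(1)}$.

Monotonicity is essential to this gap. Draw $n+1$ independent sets of estimators as in Lemma 1 with $t=1$. With positive probability, every input with $P=1$ and $Q=0$ has a set in which all estimators are correct. A formula with negations can compare each set with the exact thresholds and use its clique test only when they agree. This gives a formula for $f_n$ over $\{\wedge,\vee,\neg\}$ of size $n^{7+o(1)}$.

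We leave two questions open. Do formulae with negations also require nearly quadratic slack, for some other target? And can the factor $\Delta$ in Theorem 2 be made constant, which would place the threshold for polynomial teachability at slack $\Theta((n/\log n)^2)$?

## References

[1] N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions, *Combinatorica,* 7(1), 1987, 1-22.

[2] D. Angluin. Queries and concept learning, *Machine Learning,* 2, 1988, 319-342.

[3] A. Back de Luca and K. Fountoulakis. Certification from examples is hard for circuits and transformers under minimal overparametrization, arXiv:2605.22964, 2026.

[4] F. Balbach. Measuring teachability using variants of the teaching dimension, *Theoret. Comput. Sci.,* 397, 2008, 94-113.

[5] R. Boppana. Amplification of probabilistic Boolean formulas, *in* "Proc. 26th Annual Symp. on Found. of Comp. Sci.," 1985, 20-29.

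[6] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and queries that are sufficient for exact learning, *J. Comput. Syst. Sci.,* 52, 1996, 421-433.

[7] S. Dantchev, B. Martin and M. Rhodes. Tight rank lower bounds for the Sherali-Adams proof system, *Theoret. Comput. Sci.,* 410, 2009, 2054-2063.

[8] S. de Rezende, O. Meir, J. Nordström, T. Pitassi and R. Robere. KRW composition theorems via lifting, *in* "Proc. 61st Annual Symp. on Found. of Comp. Sci.," 2020, 43-49.

[9] S.A. Goldman and M.J. Kearns. On the complexity of teaching, *J. Comput. Syst. Sci.,* 50, 1995, 20-31.

[10] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *J. ACM,* 43(5), 1996, 840-862.

[11] L. Hellerstein and V. Raghavan. Exact learning of DNF formulas using DNF hypotheses, *J. Comput. Syst. Sci.,* 70, 2005, 435-470.

[12] R. Impagliazzo, R. Meka and D. Zuckerman. Pseudorandomness from shrinkage, *in* "Proc. 53rd Annual Symp. on Found. of Comp. Sci.," 2012, 111-119.

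[13] R. Jain and H. Klauck. The partition bound for classical communication complexity and query complexity, *in* "Proc. 25th Conf. on Computational Complexity," 2010, 247-258.

[14] R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory, *in* "Proc. 26th Annual Symp. on Theory of Computing," 1994, 734-740.

[15] E.F. Moore and C.E. Shannon. Reliable circuits using less reliable relays, *J. Franklin Institute,* 262, 1956, 191-208 and 281-297.

[16] A. Razborov. Lower bounds on the monotone complexity of some Boolean functions, *Soviet Math. Doklady,* 31, 1985, 354-357.

[17] A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity, *in* "Feasible Mathematics II," 1995, 344-386.

[18] R. Servedio. On the limits of efficient teachability, *Information Processing Letters,* 79(6), 2001, 267-272.

[19] A. Sherstov. The pattern matrix method, *SIAM J. Comput.,* 40(6), 2011, 1969-2000.

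[20] L.G. Valiant. Short monotone formulae for the majority function, *J. Algorithms,* 5, 1984, 363-366.
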